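# EXACTLY FITTING HIERARCHICAL NORMALIZING FLOWS: RIGIDITY AND UNIQUENESS WITHOUT THE NO-TIE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical normalizing flow coarse-grains a lattice field by alternating two local invertible maps, a disentangler and a decimator. Its levels can be interpreted only if the data and the objective determine them. The existing uniqueness theorem for exactly fitting hierarchies of least kinetic energy assumes that their hidden fields already agree in distribution, and its extension beyond that case rests on an unproved no-tie assumption. We remove this hypothesis on every dyadic lattice of side at least 32, for every positive weighting of the layers. We also remove the regularity condition and, under a mild condition on the data, the displacement condition, and we give the only possible minimizer explicitly. The proof rests on a rigidity theorem. A translation-invariant, even, positive analytic density that is fitted by even one analytic level must be of mean-field type: its sites interact only through a single sum over the lattice. In particular, on these lattices no analytic hierarchy fits the relaxed Ising model or the lattice $\phi^4$ theory exactly.

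## 1 INTRODUCTION

Normalizing flows modeled on the renormalization group (RG) learn one coarse-graining map per length scale (Li & Wang, 2018; Hu et al., 2022). Comparing these maps across runs, or reusing one at a new scale, requires that they be identifiable. Anonymous (2026), hereafter HNF, proposes a symmetry-equivariant hierarchy in which a normalization and a kinetic-energy penalty are meant to select one flow among all those that realize a density.

The main theorem of HNF, its Theorem 3, says that two real-analytic minimizers coincide if they satisfy a displacement condition and a regularity condition and give every disentangler output the same distribution. The last hypothesis assumes much of what one wants to identify. Corollary 4 of HNF replaces it, for almost every weighting of the layers, by the *no-tie assumption* that minimizers with equal layer energies have equal hidden distributions. That assumption is left open, and the uniform weighting used in training need not be covered.

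We derive the hidden distributions from the data. A level singles out one of four ways to tile the lattice by $2\times2$ cells, but a translation-invariant density that it fits is fitted on all four tilings at once. This overdetermined requirement can be solved.

### 1.1 Contributions

**Uniqueness without hypotheses on the hidden distributions.** For side $L\ge32$ and all positive layer weights, the conclusion of HNF's theorem holds without equal hidden distributions, the no-tie assumption or the regularity condition. One analytic exact fit must exist, but the minimizers need only be $C^1$. If the one-site factor of the data has an exponential moment, the displacement condition is unnecessary too (Theorem 3).

**Rigidity of exact fits.** Every density to which HNF's theorem applies on these lattices is of mean-field type (Theorem 1). Under a smoothness and decay condition, every such density has an analytic exact fit (Proposition 5).

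**The freedom left by the likelihood.** In an exact fit of a mean-field density, the distribution of a normalized hidden field is determined up to the choice of a fourth convolution root (Theorem 2). This ambiguity does occur (Proposition 6).

## 2 SETTING

The architecture and the class of hierarchies are those of HNF.

**Hierarchies.** Let $L=2^n$ and $\Lambda_\ell=(\mathbb Z/2^{n-\ell}\mathbb Z)^2$. A *cell* is a set $o+\{0,1\}^2$. It is *aligned* if both coordinates of $o$ are even and *offset* if both are odd. A *block map* is an odd $C^1$ diffeomorphism of $\mathbb R^4$ that commutes with the symmetry group $D_4$ of the cell. The orthogonal Haar matrix $H$ sends $y\in\mathbb R^4$ to $(\bar y,y_\Delta)$, where $\bar y=\frac12\sum_r y_r$ and $y_\Delta$ holds the two stripe differences and the checkerboard difference.

Level $\ell\le n-2$ acts on a field $x_\ell\in\mathbb R^{\Lambda_\ell}$, with $x_0\sim p$. Its *disentangler* applies a block map $T_\ell^{\rm dis}$ to every offset cell and produces $h_\ell$. Its *decimator* applies $D_\ell=HT_\ell^{\rm dec}=(C_\ell,Z_\ell)$ to every aligned cell of $h_\ell$, with $T^{\rm dec}_\ell$ a block map. The *coarse values* $C_\ell\in\mathbb R$ form $x_{\ell+1}$, and the $Z_\ell\in\mathbb R^3$ are the *latent values*. Level $n-1$ has only a decimator. A hierarchy is *real-analytic* if its block maps are.

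**Exact fit and normalization.** Write $\gamma_m=\mathcal N(0,I_m)$. A level *fits* its input if its latent values are i.i.d. $\gamma_3$ and independent of the coarse field. A hierarchy is *exactly fitting* if every level $\ell\le n-2$ fits and the coarsest output has distribution $\gamma_4$. This says precisely that the flow realizes $p$. It is *normalized* if every site of every $h_\ell$, and of every $x_\ell$ with $\ell\geq1$, has distribution $\gamma_1$.

**Kinetic energy.** A block map $T$ *admits a straight flow* if $(1-u)\,\mathrm{id}+uT$ is a diffeomorphism for all $u\in[0,1]$. The energy of its layer $j$ is then $\mathcal K_j=\mathbb E|T(b)-b|^2$, averaged over the input cells $b$. For weights $w_j>0$ put $\mathcal K_w=\sum_jw_j\mathcal K_j$. Let $\mathcal H$ be the class of normalized, exactly fitting hierarchies of finite energy whose block maps admit straight flows.

A *symmetry of the input* of a disentangler is a block map $k$ which, applied to all offset cells, preserves the distribution of $x_\ell$. The *displacement condition* requires
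$$\|T_\ell^{\rm dis}(b)-b\|_{L^2}<\tfrac12\|k(b)-b\|_{L^2}$$
for every $\ell$ and every such $k\ne\mathrm{id}$. HNF also imposes an inequality on the decimators and a regularity condition on certain optimal transport maps. We use neither.

**Mean-field densities.** A density on $\mathbb R^\Lambda$ is *mean-field with data* $(t,\rho,G)$ if it equals
$$\exp\Big(G\Big(\sum_{i\in\Lambda} t(x_i)\Big)\Big)\prod_{i\in\Lambda}\rho(t(x_i))\,|t'(x_i)|. \tag{1}$$
Here $t$ is an odd $C^1$ diffeomorphism of $\mathbb R$ onto an open interval $I$, $\rho$ is positive, even and continuous on $I$ and zero outside, and $G$ is even and real-analytic on $|\Lambda|I$. We do not assume that $\rho$ is integrable. Replacing $t$ by $-t$ leaves (1) unchanged. We write $\rho_\ell=\rho^{*4^\ell}$ for convolution powers, identified with their continuous versions on $4^\ell I$ when these exist.

## 3 RIGIDITY AND UNIQUENESS

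We find the densities that a level can fit (Theorem 1), then the hidden distributions of their exact fits (Theorem 2), and then the minimizer (Theorem 3). The proofs are in Appendix B.

**Rigidity.** The first result uses neither the kinetic energy nor the deeper levels.

**Theorem 1 (Rigidity).** *Let $L\ge32$ and let $p$ be a positive, real-analytic, even, translation-invariant density. If some real-analytic level fits $p$, then $p$ is mean-field, with $t$ and $\rho$ real-analytic.*

**Hidden distributions.** The mean-field form passes through every level that fits, analytic or not.

**Theorem 2 (Hidden distributions).** *Let a hierarchy exactly fit a mean-field density with data $(t,\rho,G)$. If $G$ is constant, every $x_\ell$ and $h_\ell$ has i.i.d. sites. Otherwise $x_\ell$ is mean-field with data $(t_\ell,\rho_\ell,G)$, where $t_0=t$, and $h_\ell$ is mean-field with data $(\tilde t_\ell,\tilde\rho_\ell,G)$, both on the interval $4^\ell I$. These satisfy $\tilde\rho_\ell^{*4}=\rho_\ell^{*4}$ and*
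$$\sum_r\tilde t_\ell\big(T^{\rm dis}_\ell(b)_r\big)=\sum_rt_\ell(b_r),\qquad t_{\ell+1}\big(C_\ell(y)\big)=\sum_r\tilde t_\ell(y_r). \tag{2}$$

Call the data *determinate* if $G$ is constant or if, for each $\ell\le n-2$, the only positive, even, continuous $\tilde\rho$ on $4^\ell I$ with $\tilde\rho^{*4}=\rho_\ell^{*4}$ is $\rho_\ell$. This holds if $\int e^{\varepsilon|s|}\rho(s)\,ds<\infty$ for some $\varepsilon>0$. It also holds if $\rho$ is integrable and its Fourier transform has no zero (Lemma B.7).

**Selection by the kinetic energy.** Take $t$ increasing. Let $Q$ be the increasing map that carries the one-site marginal of $p$ to $\gamma_1$. Let $\tau_\ell$ be the increasing map that carries $\gamma_1$ to the one-site marginal of $e^{G(\sum s_i)}\prod_{i\in\Lambda_\ell}\rho_\ell(s_i)$. Define a candidate $M^*$, up to null sets, as follows.

- The first disentangler applies $Q$ at every site. The other disentanglers are the identity.
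- If $G$ is constant, every $T^{\rm dec}_\ell$ is the identity.
- Otherwise, for $\ell\le n-2$, $C_\ell(y)=\tau_{\ell+1}^{-1}\big(\sum_r\tau_\ell(y_r)\big)$, and $Z_\ell(y)$ is the image of $y_\Delta$ under the quadratic optimal transport map from its conditional distribution given $C_\ell(y)$ to $\gamma_3$. The coarsest block map is the optimal transport map to $\gamma_4$.

**Theorem 3 (Uniqueness).** *Let $L\ge32$. Let $p$ be a translation-invariant density with finite second moment that is exactly fitted by some real-analytic hierarchy, and let $(t,\rho,G)$ be its data from Theorem 1. Let $w$ be any positive weights and let $M$ minimize $\mathcal K_w$ over $\mathcal H$. Then $M=M^*$ in each of the following cases:*

*(a) $M$ satisfies the displacement condition;*

*(b) the data are determinate.*

*In case (b), all hierarchies in $\mathcal H$ give every $h_\ell$ the same distribution, and if $M^*\in\mathcal H$ it minimizes every $\mathcal K_j$.*

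An analytic minimizer is itself an analytic exact fit, so part (a) gives the following.

**Corollary 4 (No assumption on ties).** *Let $L\ge32$ and let $p$ be translation invariant with finite second moment. For every positive weighting, including the uniform one, at most one real-analytic hierarchy of least $\mathcal K_w$ in $\mathcal H$ satisfies the displacement condition.*

For $L\ge32$ this contains Theorem 3 of HNF and the uniqueness statement of its Corollary 4. In case (b) of Theorem 3 the no-tie assumption itself is proved.

## 4 EXAMPLES

**Densities with an exact fit.** Call $\rho$ *tame* if it is positive and even on $\mathbb R$ and extends holomorphically to a strip around $\mathbb R$ on which it is $O((1+|z|)^{-2})$. The two propositions below are proved in Appendix C.

**Proposition 5 (Converse).** *A mean-field density with $t$ real-analytic, $I=\mathbb R$ and $\rho$ tame is exactly fitted by a real-analytic hierarchy.*

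This includes Curie–Weiss models with a quartic one-site potential, whose data are determinate.

For a centered Gaussian with variances $\sigma^2$ and one common correlation, the maps $\tau_\ell$ are linear, and $y_\Delta$ is isotropic and independent of $\bar y$. Every block map of $M^*$ is then a positive definite matrix, so $M^*\in\mathcal H$ and it is the unique minimizer. If $\sigma\ne1$ it violates the displacement condition (Lemma B.8), so this case is covered by Theorem 3(b) and not by HNF.

**Distinct hidden distributions.** The root in Theorem 2 need not be unique.

**Proposition 6.** *For every $L\geq4$ some positive, analytic, translation-invariant density with finite second moment has two normalized, real-analytic, exactly fitting hierarchies that give $h_0$ different distributions.*

**Densities with no exact fit.** A mean-field density is invariant under all permutations of the sites. Let $\mathsf A$ be the adjacency matrix of the lattice. The off-diagonal Hessian of $\log p$ is that of $\mathsf A$ for the $\phi^4$ theory, and that of $-[\beta(\mathsf A+\alpha I)]^{-1}$ for the Ising relaxation used in HNF. Neither matrix commutes with all permutations. Hence for $L\ge32$ no real-analytic hierarchy fits either model exactly, even after a common monotone change of the site variables.

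## 5 DISCUSSION

The identifiability statement sought in HNF holds without the no-tie assumption, because exact fit and translation invariance leave very little freedom. The same fact limits its scope. The agreement between trained Ising hierarchies reported in HNF is a property of approximate fits, and explaining it needs a theory that allows model error.

**Limitations.** We treat scalar fields and one disentangler per level, as Theorem 3 of HNF does. Our counting argument needs $L\ge32$, which covers the sizes trained in HNF but not $L=4,8,16$. We do not claim that a minimizer always exists. Uniqueness remains open when neither case of Theorem 3 applies. Proposition 6 does not decide it, since its hierarchies are not claimed to admit straight flows or to be minimizers.

## A RELATED WORK

**Exact coarse graining.** The closest earlier result is the uniqueness theorem of HNF. Lenggenhager et al. (2020) study coarse grainings that retain all real-space mutual information and point out that these need not exist. Chen (2026) constructs exact information-preserving RG steps for hierarchical models, whose couplings are not translation invariant.

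The nearest analogue of Theorem 1 that we know is the observation of Silvi (2012) that translation invariance forces a tree tensor network state to factorize. Silvi notes that the argument fails once disentanglers are added. Bertuzzo et al. (2026) find a different mean-field obstruction, in the variational critical behavior of a restricted family of entanglers.

**Techniques.** Mixed derivatives of log-densities are a standard tool in nonlinear identifiability (Hälvä et al., 2021; Morioka & Hyvärinen, 2023). Lemma B.6 is a discrete relative of Hartogs extension for overdetermined systems (Ehrenpreis, 1961). That stationarity under measure-preserving flows makes a transport map curl-free is familiar from Angenent et al. (2003).

From HNF we take Lemmas B.1 and B.2, conditional optimal transport as the candidate latent map, and the construction in Lemma B.8, which appears there for i.i.d. Gaussian fields. Appendix C uses conditional quantiles (Rosenblatt, 1952) and the classical device for producing distinct densities with equal convolution squares (Feller, 1971, Chapter XV).

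## B PROOFS FOR SECTION 3

### B.1 Notation and preliminary lemmas

Subscripts on $C$, $f$ and $F$ denote partial derivatives in Appendices B.2 and B.3. We write $\varphi_m$ for the density of $\gamma_m$. A function is *additive* if it is a sum of functions of single coordinates.

We use two classical theorems.

- *Brenier (1991), McCann (1995).* An absolutely continuous distribution is carried to a given target by an almost everywhere unique gradient of a convex function. If both have finite second moments, this map gives the unique optimal coupling for the quadratic cost.
- *Darmois–Skitovich* (Kagan et al., 1973, Chapter 3). If $X,Y$ are independent, and so are two linear combinations of them with all four coefficients nonzero, then $X$ and $Y$ are normal.

**Lemma B.1 (Density of a fitted level).** *If a level $(T,D)$ fits a positive continuous density $p$, its coarse field $c$ has a positive continuous density $e^F$, and the density of $h$ satisfies*
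$$\log p_h(h)=F(c)+\sum_{\kappa\ \mathrm{aligned}}f(h|_\kappa),\qquad c_\kappa=C(h|_\kappa). \tag{B.1}$$
*Both $f$ and $C$ are $D_4$-invariant, $f$ is even and $C$ is odd. If $p$ is even, so is $F$. If $p$ and the level are analytic, so are $F$ and $f$.*

*Proof.* The joint density of the coarse and latent values is positive and continuous by change of variables, and it factorizes. Setting the latent values to zero shows that the coarse density has the same regularity. Changing variables back gives (B.1) with $f=\log\varphi_3(Z)+\log|\det\nabla D|$. The symmetries follow because the block maps are odd and equivariant and $D_4$ acts orthogonally on $Z$. □

**Lemma B.2 (Exchange).** *Let $p$ have finite second moment. In a hierarchy of $\mathcal H$, replace one block map by another that admits a straight flow and gives the output of the layer the same distribution. The result lies in $\mathcal H$, and the other layers keep their energies.*

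*Proof.* Fit, normalization and the other energies depend only on the unchanged block maps and on the input and output distributions of the layers. The new energy is finite because all fields have finite second moments. □

**Lemma B.3 (No anisotropic rescaling).** *Let $\rho,\tilde\rho:\mathbb R\to[0,\infty)$ be even, measurable and not almost everywhere zero, with $\tilde\rho^{*4}$ essentially bounded near $0$. Suppose that a measurable map $s\mapsto h$ carries the measure $\rho^{\otimes4}$ to $\tilde\rho^{\otimes4}$ and, for a constant $\vartheta\ne0$, satisfies*
$$\sum_r h_r=\sum_r s_r,\qquad h_1-h_2=\vartheta(s_1-s_2),\qquad h_3-h_4=\vartheta(s_3-s_4).$$
*Then $\vartheta=\pm1$.*

*Proof.* The first identity gives $\rho^{*4}=\tilde\rho^{*4}$ almost everywhere. Since $\rho$ need not be integrable, we first construct its Fourier transform. Put $r_m=\min(\rho,m)1_{[-m,m]}$. The function $r_m^{*4}$ is continuous and at most $\rho^{*4}$, so $\|r_m*r_m\|_2^2=r_m^{*4}(0)$ is bounded. Hence the increasing sequence $r_m*r_m$ converges in $L^2$. For $m>m'$,
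$$0\le(r_m-r_{m'})^{*2}\le r_m^{*2}-r_{m'}^{*2}.$$
By Plancherel's theorem, $\hat r_m$ converges in $L^4$ to some $g\ne0$. Define $\tilde g$ from $\tilde\rho$ in the same way.

Let $\nu$ be the image of $\rho^{\otimes4}$ under $(\sum s_r,\ s_1-s_2,\ s_3-s_4)$. The images of $r_m^{\otimes4}$ increase to $\nu$. By Hölder's inequality their Fourier transforms converge, in $L^1(\mathbb R^3)$ with weight $(1+|\cdot|)^{-4}$, to
$$g(a+b)\,g(a-b)\,g(a+b')\,g(a-b').$$
So $\nu$ is locally finite and agrees on $C_c^\infty$ with the inverse Fourier transform of this function. Computing the same transform from $\tilde\rho$ and taking fourth powers of moduli gives $R(a,b)R(a,b')=\tilde R(a,b)\tilde R(a,b')$ almost everywhere, where
$$R(a,b)=|g(a+b)g(a-b)|^4,\qquad \tilde R(a,b)=|\tilde g(a+b/\vartheta)\tilde g(a-b/\vartheta)|^4 .$$
Both functions are nonnegative and integrable. Integrating over $(b,b')$, and then over $b'$ alone, gives $R=\tilde R$ almost everywhere.

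Let $X,Y$ be independent with density proportional to $|g|^4$, and put $\alpha_\pm=(1\pm1/\vartheta)/2$. The identity $R=\tilde R$ says that $\alpha_+X+\alpha_-Y$ and $\alpha_-X+\alpha_+Y$ are independent. If $\vartheta\ne\pm1$, then $X,Y$ are normal by Darmois–Skitovich. The two combinations then have covariance $2\alpha_+\alpha_-\operatorname{Var}X\ne0$, a contradiction. □

### B.2 The Hessian of the log-density

Assume the hypotheses of Theorem 1, with level $(T,D)$, and put $U=\log p$. We show that, up to a diagonal matrix, the columns of $\nabla^2U$ solve an overdetermined system of local linear equations.

**Windows.** The cells fall into four *grids* according to the parity of their corners. By translation invariance, the level fits $p$ with any grid in the role of the aligned cells.

For any cell $\kappa$ and any $i\in\kappa$, let $\beta_i$ be the cell that meets $\kappa$ in $i$ alone. Let $y_\kappa(x)\in\mathbb R^4$ have as its entry at $i$ the entry at $i$ of $T(x|_{\beta_i})$, and put $c_\kappa=C(y_\kappa)$. The *window* $W(\kappa)$ is the $4\times4$ square $\bigcup_{i\in\kappa}\beta_i$. If $T$ acts site by site, we put $W(\kappa)=\kappa$ instead.

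The four derivatives $C_r(0)$ are equal by symmetry, and nonzero because $D$ is a diffeomorphism. Choose an open cube $\Omega$ centered at $0\in\mathbb R^{\Lambda_0}$ on which no $C_r(y_\kappa(x))$ vanishes. For $x\in\Omega$ and $\xi\in\mathbb R^{\Lambda_0}$, let $\eta_i$ be the entry at $i$ of $\nabla T(x|_{\beta_i})^{-\top}\xi|_{\beta_i}$. Consider the condition
$$\eta_i/C_i(y_\kappa)\ \text{ is the same for the four sites } i\in\kappa. \tag{$E_\kappa$}$$
It is linear in $\xi$, analytic in $x$, and involves both only on $W(\kappa)$.

The vectors $y_\kappa$ of one grid form a field $h$, and $\eta=(\partial x/\partial h)^\top\xi$. So $\xi$ satisfies $(E_\kappa)$ on a whole grid exactly when it is a linear combination of the gradients $\nabla_xc_\kappa$ of that grid. Since $\partial x/\partial h$ is invertible on each $\beta_i$, we also have:

> (†) A nonzero combination of the $\nabla_xc_\kappa$, $\kappa$ aligned, is never supported in a single offset cell.

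Let $\mathcal N(x)$ be the space of solutions of all the $(E_\kappa)$. Let $\mathcal N_j(x)$ be the space of solutions of those with $j\notin W(\kappa)$. The latter contains the coordinate vector $\delta_j$.

**Lemma B.4 (Columns).** *For $x\in\Omega$, $\partial_j\nabla U(x)\in\mathcal N_j(x)$.*

*Proof.* By translation invariance it suffices to check aligned cells $\kappa$. We have $U=\log p_h+\sum_\beta\log|\det\nabla T(x|_\beta)|$, summed over offset cells. By (B.1), the vector $\eta|_\kappa$ belonging to $\xi=\nabla U$ is $F_\kappa(c)\nabla C(y_\kappa)$ plus a function of $x|_{W(\kappa)}$. This also holds for sitewise $T$, whose log-determinant is additive. Differentiating in $x_j$ with $j\notin W(\kappa)$ leaves a multiple of $\nabla C(y_\kappa)$. □

A *strip* consists of two consecutive rows or two consecutive columns of the torus, and a *band* of three. If a cell $\kappa$ has exactly two sites $i,i'$ in a strip, the equation $\eta_i/C_i=\eta_{i'}/C_{i'}$ involves $\xi$ only on that strip. We call these the *equations of the strip*.

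**Lemma B.5 (Unique continuation).** *After shrinking $\Omega$, the following holds for all $x\in\Omega$. If $\xi$ satisfies the equations of both strips of a band and vanishes on a $3\times3$ square in the band, it vanishes on the band. In particular, an element of $\mathcal N(x)$ that vanishes on a $3\times3$ square is zero.*

*Proof.* By symmetry it suffices to show that a solution on a horizontal strip that vanishes on three consecutive columns is zero. This asserts that finitely many matrices, continuous in $x$, are injective. So it suffices to treat $x=0$.

The matrix $\Theta=\nabla T(0)^{-\top}$ commutes with $D_4$. It therefore multiplies the uniform, stripe and checkerboard patterns by nonzero numbers $a_0,a_1,a_2$. The equations say that, for each cell $\beta$ in the strip, the right column of $\Theta(\xi|_\beta)$ equals the left column of $\Theta(\xi|_{\beta+(2,0)})$. For the sum $u_m$ of the two entries of $\xi$ in column $m$, this gives
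$$(a_0-a_1)u_m+(a_0+a_1)u_{m+1}=(a_0+a_1)u_{m+2}+(a_0-a_1)u_{m+3}.$$
If $a_0\ne a_1$, three consecutive values determine $u$. If $a_0=a_1$, then $u$ is constant. The difference of the two entries obeys the same recurrence with $(a_1,a_2)$ in place of $(a_0,a_1)$. So both sequences vanish.

For the last assertion, continue along one horizontal band and then along all vertical bands. □

**Lemma B.6 (Removal of a defect).** *On a dense open set $\Omega^*\subset\Omega$, $\mathcal N_j(x)=\mathcal N(x)+\mathbb R\delta_j$ for every $j$.*

*Proof.* Let $B_j$ be the $5\times5$ square centered at $j$, and let $\mathcal O_j(x)$ consist of the elements of $\mathcal N_j(x)$ supported in $B_j$. By Lemma B.5, $\mathcal N\cap\mathcal O_j=0$. The spaces $\mathcal N,\mathcal N_j,\mathcal O_j$ are kernels of analytic matrices, so their dimensions are minimal on a dense open set, to which we restrict $x$. The equations are translation covariant and $\Omega$ is translation invariant, so these minimal dimensions do not depend on $j$.

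*Step 1: $\mathcal N_j=\mathcal N+\mathcal O_j$.* If this fails for one $j$, it fails for all. Let $J$ be the set of sites with both coordinates divisible by $8$, so that $|J|\ge16$. Choose $\xi^j\in\mathcal N_j\setminus(\mathcal N+\mathcal O_j)$ for each $j\in J$.

The complement of $\bigcup_{j\in J}B_j$ is the union of the bands formed by the rows, or the columns, congruent to $3,4,5$ modulo $8$. The equations of their strips come from windows within rows, or columns, $1,\dots,7$ modulo $8$. These windows avoid $J$, so every $\xi^j$ satisfies those equations.

Since $|J|>9$, some nontrivial combination $\omega=\sum_j\alpha_j\xi^j$ vanishes on a $3\times3$ square where two of the bands cross. By Lemma B.5 it vanishes on all the bands. Thus $\omega=\sum_j\omega_j$ with $\omega_j$ supported in $B_j$.

No window meets two of the squares $B_j$. On a window that meets $B_j$, the vector $\alpha_j\xi^j-\omega_j$ equals $-\sum_{j'\ne j}\alpha_{j'}\xi^{j'}$. On any other window it equals $\alpha_j\xi^j$. In both cases it satisfies the equation of the window, so it lies in $\mathcal N$. Hence $\omega_j\in\mathcal O_j$ and $\alpha_j\xi^j\in\mathcal N+\mathcal O_j$. This is a contradiction for any $j$ with $\alpha_j\ne0$.

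*Step 2: $\mathcal O_j=\mathbb R\delta_j$.* Suppose that $\omega\in\mathcal O_j$ is nonzero somewhere strictly to the right of $j$. Let $i$ be the top site in the rightmost column of its support, and let $\beta$ be the cell with lower left site $i$. On $\beta$, $\omega$ is nonzero only at $i$. If $T$ is sitewise, this violates $(E_\beta)$, although $j\notin W(\beta)$.

Otherwise write $R=T^{-1}$. At least one of $\partial R_{00}/\partial h_{10}$ and $\partial R_{00}/\partial h_{11}$ is not identically zero, since otherwise equivariance would make $R$ sitewise. Restrict $x$ further to the dense open set where this derivative is nonzero on every cell.

The windows of the two cells $\kappa=\beta+(1,\pm1)$ avoid $j$, and $\omega$ vanishes on $\beta+(2,0)$. So one entry of each $\eta|_\kappa$ is zero, and by $(E_\kappa)$ all are. The entries at $\kappa\cap\beta$ are $\omega_i$ times the two derivatives above, a contradiction. The other three directions are symmetric. □

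By Lemmas B.4 and B.6, on $\Omega^*$,
$$\nabla^2U=P+\text{a diagonal matrix},\qquad P=P^\top,\qquad\text{the columns of $P$ lie in }\mathcal N(x). \tag{B.2}$$

### B.3 Proof of Theorem 1

Unless stated otherwise, $\kappa$ denotes an aligned cell and $\beta$ an offset cell. Let $A=\partial c/\partial x$, which has full row rank.

Suppose first that $F_{\kappa\kappa'}\equiv0$ for all $\kappa\ne\kappa'$. Then $U$ is a sum of functions of single windows, so each column of $P$ vanishes on some $3\times3$ square. Lemma B.5 gives $P=0$. By analyticity $U$ is additive, and by translation invariance $p$ is mean-field with $t=\mathrm{id}$ and $G$ constant. From now on some $F_{\kappa\kappa'}$ with $\kappa\ne\kappa'$ is not identically zero.

**Step 1: the coarse value is a function of a sum.** By (B.2), $P=A^\top\Xi A$ for some matrix $\Xi$. Passing to the coordinates $h$ adds to the transformed Hessian only terms within offset cells, and the log-determinant also contributes only such terms. Two distinct sites $r,r'$ of $\kappa$ lie in different offset cells, so (B.1) gives
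$$f_{rr'}+F_\kappa C_{rr'}+F_{\kappa\kappa}C_rC_{r'}=\Xi_{\kappa\kappa}C_rC_{r'}.$$
Thus $(f_{rr'}+F_\kappa C_{rr'})/(C_rC_{r'})$ is the same for all six pairs, on $\Omega^*$ and by continuity on $\Omega$. Choose $\kappa\neq\kappa'$ with $F_{\kappa\kappa'}\not\equiv0$ and differentiate in a coordinate of $h|_{\kappa'}$. It follows that, near $0\in\mathbb R^4$,
$$\frac{C_{rr'}}{C_rC_{r'}}\quad\text{and}\quad\frac{f_{rr'}}{C_rC_{r'}}\quad\text{are each independent of the pair } r\ne r'. \tag{B.3}$$

The first statement gives $\partial_{r''}(C_r/C_{r'})=0$ for distinct $r,r',r''$. So $C_r/C_{r'}$ depends only on $y_r$ and $y_{r'}$. Let $m(u)$ be its value when $y_r=u$ and the other coordinates vanish. This does not depend on $r'$, because at that point the other three derivatives have the same ratios as at $0$. It does not depend on $r$, by symmetry. Comparing through a third coordinate set to zero gives
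$$C_r(y)/C_{r'}(y)=m(y_r)/m(y_{r'}).$$

The even function $m$ is a ratio of analytic functions on $\mathbb R$, and this identity extends to $\mathbb R^4$ after clearing denominators. Near any point $(u,u,u,u)$ all $C_r$ are nonzero, so $m$ has neither a zero nor a pole at $u$. Hence $\theta(u)=\int_0^um$ is an odd analytic diffeomorphism onto an open interval $I$. In the coordinates $\theta(y_r)$, the four partial derivatives of $C$ agree on the convex set $I^4$. So $C$ is an odd analytic diffeomorphic function of $\sum_r\theta(y_r)$.

We now rename $\theta(h_i)$ as $h_i$ and $\sum_{i\in\kappa}h_i$ as $c_\kappa$, on every grid. Then $T$ maps $\mathbb R^4$ onto $I^4$. The equations $(E_\kappa)$ are unchanged, and (B.1) keeps its form, with the new Jacobian terms absorbed in $f$.

By (B.3) and analyticity, all mixed derivatives $f_{rr'}$ equal one function $\mu$ on $I^4$. For distinct indices, $\partial_r\mu=f_{rr'r''}=\partial_{r'}\mu$. Hence $\mu=f_0''(\sum_r y_r)$ with $f_0$ even and analytic, and $f=f_0(\sum_r y_r)+\sum_rv(y_r)$ with $v$ even. Absorbing $f_0$ in $F$ gives
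$$\log p_h=F(c)+\sum_iv(h_i),\qquad U=F(c)+\sum_\beta V(x|_\beta), \tag{B.4}$$
where $V(b)=\sum_rv(T(b)_r)+\log|\det\nabla T(b)|$.

**Step 2: the interacting statistics are additive.** Let $\kappa(r)$ be the aligned cell containing position $r$ of $\beta$. By (B.4), $\nabla^2U-A^\top(\nabla^2F)A$ is block diagonal over offset cells, with blocks
$$\nabla^2V(b)+\sum_rF_{\kappa(r)}(c)\,\nabla^2T(b)_r,\qquad b=x|_\beta. \tag{B.5}$$
Every column of $P-A^\top(\nabla^2F)A$ is therefore supported in one offset cell, and is a combination of the $\nabla c_\kappa$. By (†), $P=A^\top(\nabla^2F)A$, and (B.5) is diagonal.

The map $x\mapsto(x|_\beta,c)$ is open, as one sees in the coordinates $h$. By analyticity, (B.5) is diagonal for all $b$ and $c$ independently. Since $F$ is even, $\nabla F(0)=0$. Taking $c=0$ gives $V(b)=\sum_rv_0(b_r)$, with $v_0$ even.

Let $\mathcal L$ be the span of the columns of $\nabla^2F(c)$ over all $c$. It is nonzero. Differentiating (B.5) in $c$ shows that
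$$g_\lambda(x)=\sum_\kappa\lambda_\kappa c_\kappa(x)$$
is additive in $x$ for every $\lambda\in\mathcal L$.

**Step 3: they are linear in the coarse values of every grid.** By analyticity, for each fixed $c$ the vectors $\lambda^\alpha(c)=\partial^\alpha\nabla F(c)$, $|\alpha|\ge1$, span $\mathcal L$. We show by induction on $|\alpha|$ that
$$\xi^\alpha(x):=A(x)^\top\lambda^\alpha(c(x))\in\mathcal N(x)\qquad\text{for } x\in\Omega.$$
By continuity it suffices to work on $\Omega^*$. For $|\alpha|=1$ the claim follows from $P=A^\top(\nabla^2F)A$ and the rank of $A$.

Given the claim for $\alpha$, differentiating the window equations gives $\partial_j\xi^\alpha\in\mathcal N_j$. Since the $g_\lambda$ are additive, $\partial_j\xi^\alpha$ equals $\sum_\kappa A_{\kappa j}\xi^{\alpha+e_\kappa}$ plus a multiple of $\delta_j$. By Lemma B.6 this sum lies in $\mathcal N+\mathbb R\delta_j$, and by (†) it lies in $\mathcal N$. As $A$ has full row rank, each $\xi^{\alpha+e_\kappa}$ lies in $\mathcal N$.

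Thus $\nabla g_\lambda(x)\in\mathcal N(x)$ for all $\lambda\in\mathcal L$. Take any grid, with its coordinates $h$, and a cell $\kappa$ of that grid. The four derivatives $\partial g_\lambda/\partial h_i$, $i\in\kappa$, agree near $0$. By additivity each depends only on $h|_{\beta_i}$. The $\beta_i$ are disjoint, so the common value is constant. Hence $g_\lambda$ is a linear combination of the $c_\kappa$ of that grid, near $0$ and then everywhere.

**Step 4: only the uniform statistic survives.** Let $\mathcal A$ be the complex space of additive functions of $x$ that are linear combinations of the $c_\kappa$ of each of the four grids. It is finite-dimensional and translation invariant, and it contains every $g_\lambda$, $\lambda\in\mathcal L$. So it is spanned by nonzero eigenfunctions of the translations,
$$g(x)=\sum_je^{\mathrm ik\cdot j}\,t(x_j),\qquad t(0)=0,\qquad k\in\tfrac{2\pi}L\mathbb Z^2\cap(-\pi,\pi]^2 .$$

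The aligned $c_\kappa$ are linearly independent. Translating by even vectors shows that their coefficients in $g$ are proportional to $e^{\mathrm ik\cdot o(\kappa)}$, where $o(\kappa)$ is the corner. Restrict $g$ to fields supported on one offset cell, and label its sites by $\sigma\in\{\pm1\}^2$. Relative to the center of this cell, site $\sigma$ lies at $\sigma/2$ and its aligned cell is centered at $\sigma$. So, for some $a\ne0$,
$$\sum_\sigma e^{\mathrm ik\cdot\sigma/2}\,t(b_\sigma)=a\sum_\sigma e^{\mathrm ik\cdot\sigma}\,T(b)_\sigma .$$

For $\chi\in\{1,\sigma_1,\sigma_2,\sigma_1\sigma_2\}$ put $t[\chi]=\sum_\sigma\chi\,t(b_\sigma)$ and $T[\chi]=\sum_\sigma\chi\,T(b)_\sigma$. None of these functions vanishes identically. Separating parities under the two axis reflections of $b$ gives
$$\begin{aligned}\cos\tfrac{k_1}2\cos\tfrac{k_2}2\;t[1]&=a\cos k_1\cos k_2\;T[1],\\ \sin\tfrac{k_1}2\cos\tfrac{k_2}2\;t[\sigma_1]&=a\sin k_1\cos k_2\;T[\sigma_1],\\ \sin\tfrac{k_1}2\sin\tfrac{k_2}2\;t[\sigma_1\sigma_2]&=a\sin k_1\sin k_2\;T[\sigma_1\sigma_2],\end{aligned}$$
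together with the second identity with the indices exchanged.

The last two identities exclude $k_1=\pi$, and likewise $k_2\ne\pi$. The first then gives $\cos k_1\cos k_2\ne0$ and, after rescaling $t$,
$$t[1]=T[1]. \tag{B.6}$$
So $t$ is the same real, odd, analytic function for every eigenfunction. Because $T$ is a diffeomorphism onto $I^4$, (B.6) shows that $t'$ never vanishes and that $t(\mathbb R)=I$.

Suppose $k_1\ne0$. The first two identities give $T[\sigma_1]=\vartheta\,t[\sigma_1]$ with
$$\vartheta=\frac{\tan(k_1/2)}{\tan k_1}=\frac{1-\tan^2(k_1/2)}2\ne0 .$$
By equivariance, also $T[\sigma_2]=\vartheta\,t[\sigma_2]$. In the coordinates $s=t(b)$, the map $T$ thus preserves the sum and multiplies the differences along both diagonals by $\vartheta$.

Define $\tilde\rho=e^v$ and $\rho(t(u))|t'(u)|=e^{v_0(u)}$ on $I$. By the definition of $V$, the map $T$ carries $\rho^{\otimes4}$ to $\tilde\rho^{\otimes4}$. By (B.4), the density of $c$ is $e^{F(c)}\prod_\kappa\tilde\rho^{*4}(c_\kappa)$. It has a continuous version by Lemma B.1, so $\tilde\rho^{*4}$ is essentially bounded near $0$. Lemma B.3 now gives $\vartheta=\pm1$. But $\vartheta<\frac12$, and $\vartheta=-1$ means $k_1=\pm2\pi/3$, which is impossible because $3\nmid L$. So $k_1=0$, and likewise $k_2=0$.

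Therefore $\mathcal A$ is spanned by $\sum_it(x_i)=\sum_\kappa c_\kappa$, and $\mathcal L$ consists of the constant vectors. Since $\nabla F(0)=0$, all partial derivatives of $F$ agree. So $F(c)=G(\sum_\kappa c_\kappa)$ with $G$ even and analytic, and (B.4) becomes $U=G(\sum_it(x_i))+\sum_iv_0(x_i)$. This is (1). □

### B.4 Proof of Theorem 2

It suffices to treat one level $(T,D)$ on a lattice of side at least $4$. We use the following observation.

> (‡) Let $G$ be even, analytic and nonconstant. Let $a,a^*$ be continuous functions on a connected space that agree at one point and satisfy $G^{(m)}(a)=G^{(m)}(a^*)$ for all $m\ge1$. Then $a=a^*$.

Indeed, $G'$ is not constant, so near each point some $G^{(m)}$ with $m\ge1$ is injective. The closed set $\{a=a^*\}$ is therefore also open.

**The disentangler.** Changing variables in (1) gives
$$\log p_h=G\Big(\sum_\beta S(h|_\beta)\Big)+\sum_\beta Y(h|_\beta),\qquad S(T(b))=\sum_rt(b_r).$$
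Here $S$ is odd and $C^1$ with nonvanishing gradient, $Y$ is even and continuous, and both are $D_4$-invariant.

By (B.1), $p_h$ is unchanged when a *single* aligned cell is reflected in a diagonal. This exchanges two values $u,u'$ lying in different offset cells $\beta,\beta'$. Let $a,a^*$ be the values of $S(h|_\beta)+S(h|_{\beta'})$ before and after the exchange, and let $d,d^*$ be the corresponding values for $Y$. Then
$$G(a+z)+d=G(a^*+z)+d^*,$$
where $z$, the contribution of the other offset cells, ranges over an open interval containing $0$.

If $G$ is nonconstant, differentiate in $z$ and apply (‡) on $\mathbb R^8$, noting that $a=a^*$ when $u=u'$. This gives $a=a^*$. Whether or not $G$ is constant, it follows that $d=d^*$.

The identity $d=d^*$ equates the increment of $Y$ from $u$ to $u'$ in $\beta$ with its increment in $\beta'$. So this increment does not depend on the other three coordinates. By symmetry $Y$ is additive, with the same summand at each position. For constant $G$, the sites of $h$ are therefore i.i.d., and so are the coarse values.

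For nonconstant $G$, the same argument gives $S(h)=\sum_r\tilde t(h_r)$. The function $\tilde t$ is odd and $C^1$, has nonvanishing derivative, and has range $I$. Define $\tilde\rho$ by $e^{Y(h)}=\prod_r\tilde\rho(\tilde t(h_r))|\tilde t'(h_r)|$. Then $h$ has data $(\tilde t,\tilde\rho,G)$. In the coordinates $t$ and $\tilde t$, the map $T$ preserves sums and carries $\rho^{\otimes4}$ to $\tilde\rho^{\otimes4}$. Hence $\tilde\rho^{*4}=\rho^{*4}$ almost everywhere.

**The decimator.** If $C(y)=C(y')$, then by (B.1) replacing one cell $y$ by $y'$ changes $\log p_h$ by an amount independent of the other cells. So $G(S(y)+z)-G(S(y')+z)$ does not depend on $z$ near $0$. The level sets of $C$ are diffeomorphic to $\mathbb R^3$, so by (‡) $S$ is constant on each of them.

Thus $S=t_1\circ C$ with $t_1(c)=S(D^{-1}(c,0))$. Since $\nabla S\neq0$, this is an odd $C^1$ diffeomorphism onto $4I$. The field of sums $S(h|_\kappa)$ has density $e^{G(\sum s_\kappa)}\prod_\kappa\rho^{*4}(s_\kappa)$. By Lemma B.1 and Fubini's theorem, $\rho^{*4}$ has a positive continuous version on $4I$. Hence the coarse field has data $(t_1,\rho^{*4},G)$. Induction over the levels completes the proof. □

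Two further facts follow.

*Analyticity.* If $t$, $\rho$ and one exactly fitting hierarchy are analytic, the formulas above and Lemma B.1 show that every $\rho_\ell$ is analytic on $4^\ell I$.

*Orientation.* A block map preserves the line of constant cells. If it admits a straight flow, its Jacobian has no eigenvalue in $(-\infty,0]$, so it is increasing on that line. By (2), for hierarchies in $\mathcal H$, all $t_\ell$ and $\tilde t_\ell$ are increasing when $t$ is.

**Lemma B.7 (Determinacy).** *The data are determinate if $\rho$ has an exponential moment, or if it is integrable and $\hat\rho$ has no zero.*

*Proof.* Both properties pass to $\rho_\ell$. An even nonnegative $\tilde\rho$ with $\tilde\rho^{*4}=\rho_\ell^{*4}$ is integrable. The Fourier transforms of $\tilde\rho$ and $\rho_\ell$ are real, continuous and positive at $0$, and have equal fourth powers. So they agree on any interval around $0$ on which $\hat\rho_\ell\ne0$. In the second case they agree everywhere. In the first, $\tilde\rho$ and $\rho_\ell$ have the same moments, and these determine a measure with an exponential moment. □

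### B.5 Selection by the kinetic energy

Assume the hypotheses of Theorem 3. The density of a real-analytic hierarchy is positive, analytic and even, so Theorems 1 and 2 apply. All fields are exchangeable, so one cell represents each layer.

**Lemma B.8 (Small symmetries).** *In a hierarchy of $\mathcal H$ that satisfies the displacement condition, every disentangler is the identity.*

*Proof.* The field $x_\ell$ has mean-field data $(t_\ell,\rho_\ell,G)$ with $\rho_\ell$ smooth. For constant $G$ and $\ell\ge1$, use instead the data $(\mathrm{id},\varphi_1,0)$ given by normalization.

Work in the coordinates $s_r=t_\ell(b_r)$. Choose a ball whose images under $D_4\times\{\pm1\}$ are disjoint, a nonzero smooth $\psi$ compactly supported in it, and independent vectors $e,e'$ with coordinate sum zero. The nonzero vector field $(\partial_{e'}\psi)e-(\partial_e\psi)e'$ is divergence-free. Add up its images under the group and divide by $\prod_r\rho_\ell(s_r)$.

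The flow of the resulting field is odd and equivariant, and preserves both $\sum_r s_r$ and $\rho_\ell^{\otimes4}$. In the original coordinates, it gives for small $\varepsilon>0$ symmetries $k_\varepsilon\ne\mathrm{id}$ of the input that tend uniformly to the identity. The displacement condition then forces $\|T_\ell^{\rm dis}(b)-b\|_{L^2}=0$, and continuity gives $T_\ell^{\rm dis}=\mathrm{id}$. □

The next lemma replaces the regularity condition. It compares a minimizer only with its small perturbations, so the optimal transport map need not be known in advance to belong to the class.

**Lemma B.9 (Decimators of a minimizer).** *Let $M$ minimize $\mathcal K_w$ over $\mathcal H$.*

*(i) At the coarsest level, and at every level if $G$ is constant, $T^{\rm dec}$ is the optimal transport map to $\gamma_4$.*

*(ii) At every other level, $Z(y)$ is the image of $y_\Delta$ under the optimal transport map to $\gamma_3$, conditionally on $C(y)$.*

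*Proof.* The output $o=(c,\zeta)=D(y)$ has distribution $\gamma_4$. Put $\Gamma=HD^{-1}$, so that $\Gamma(o)=(\bar y,y_\Delta)$. Call all four coordinates of $o$ *free* in case (i), and only those of $\zeta$ in case (ii).

For free coordinates $a,b$ and $\psi\in C_c^\infty(\mathbb R^4)$, let
$$X=\varphi_4^{-1}\big((\partial_b\psi)e_a-(\partial_a\psi)e_b\big).$$
Let $\bar X$ be its average under $D_4\times\{\pm1\}$, which acts orthogonally in Haar coordinates and preserves the span of the free directions. The flow $R_\varepsilon$ of $\bar X$ is odd and equivariant and preserves $\gamma_4$. In case (ii) it fixes $c$ and preserves $\gamma_3$ for each $c$. So replacing $D$ by $R_\varepsilon\circ D$ leaves the output distribution of the layer unchanged.

The new block map agrees with the old one outside a fixed compact set and tends to it in $C^1$. For small $|\varepsilon|$, all its straight interpolants are therefore proper local diffeomorphisms of $\mathbb R^4$, hence diffeomorphisms. By Lemma B.2, $\varepsilon=0$ is a local minimum of
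$$\mathbb E|R_\varepsilon(o)-\Gamma(o)|^2=\text{const}-2\,\mathbb E[R_\varepsilon(o)\cdot\Gamma(o)].$$
Since $\Gamma$ is odd and equivariant, $0=\mathbb E[\bar X\cdot\Gamma]=\mathbb E[X\cdot\Gamma]$. Integration by parts gives $\partial_b\Gamma_a=\partial_a\Gamma_b$. So the block $\Sigma(o)$ of $\nabla\Gamma(o)$ on the free coordinates is symmetric.

This block is invertible. In case (i) that is clear. In case (ii), by (2), $C$ has positive derivative and range $\mathbb R$ along every line parallel to $(1,1,1,1)$. So $y\mapsto(C(y),y_\Delta)$ is a diffeomorphism of $\mathbb R^4$. For fixed $c$, the map $\zeta\mapsto y_\Delta$ is then a diffeomorphism of $\mathbb R^3$, with Jacobian $\Sigma$.

By equivariance, $\nabla T^{\rm dec}(0)$ is diagonal in the Haar basis. Its entries are positive because the flow is straight. Hence $\Sigma(0)$ is positive definite. A continuous family of invertible symmetric matrices has constant signature, so $\Sigma$ is positive definite everywhere.

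The inverse map, $Hy\mapsto o$ in case (i) and $y_\Delta\mapsto\zeta$ at fixed $c$ in case (ii), also has a symmetric positive definite Jacobian. It is thus the gradient of a convex function, and it carries an absolutely continuous distribution to $\gamma_4$ or $\gamma_3$. The Brenier–McCann theorem and the orthogonality of $H$ finish the proof. □

*Proof of Theorem 3.* Suppose first that $G$ is nonconstant. For any hierarchy in $\mathcal H$, Theorem 2, normalization and orientation give $t_\ell=\tau_\ell$ for $\ell\ge1$. They also give $\tilde t_\ell=\tau_\ell$ whenever $\tilde\rho_\ell=\rho_\ell$.

*Disentanglers, case (a).* By Lemma B.8 they are the identity. Hence $\tilde\rho_\ell=\rho_\ell$. Since $h_0=x_0$ is normalized, $Q=\mathrm{id}$. So the disentanglers are those of $M^*$.

*Disentanglers, case (b).* Now $\tilde\rho_\ell=\rho_\ell$ throughout $\mathcal H$. So $h_\ell$ always has data $(\tau_\ell,\rho_\ell,G)$, which proves the assertion on hidden distributions. The disentangler of $M^*$ produces this same distribution from $x_\ell$. It applies at each site an increasing $C^1$ diffeomorphism, namely $Q=\tau_0^{-1}\circ t$ or the identity. It therefore admits a straight flow and is the gradient of a convex function, hence the unique optimal transport map between the two cell distributions. By Lemma B.2 and minimality, the disentangler of $M$ costs no more, so the two coincide.

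*Decimators.* In both cases the distributions of all $h_\ell$ and $x_\ell$ are now fixed, and (2) gives the coarse values of $M^*$. Lemma B.9 gives its latent values and its coarsest block map. Equalities almost everywhere determine the continuous block maps, since all input densities are positive. So $M=M^*$.

If $G$ is constant, Theorem 2 and normalization make every hidden field i.i.d. $\gamma_1$. The arguments for the disentanglers apply unchanged, and Lemma B.9(i) makes every $T_\ell^{\rm dec}$ the identity.

Finally, in case (b) all members of $\mathcal H$ have the same input and output distributions in every layer and, for nonconstant $G$, the same maps $C_\ell$ for $\ell\le n-2$. Subject to these constraints, each layer of $M^*$ has the least cost, by its definition through optimal transport. If $M^*\in\mathcal H$, it therefore minimizes every $\mathcal K_j$. □

## C PROOFS FOR SECTION 4

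*Proof of Proposition 5.* Convolutions of tame functions are tame. Let $\Phi$ be the standard normal distribution function, and for tame $\rho$ put
$$q_\rho(a,b)=\Phi^{-1}\left(\frac{\int_0^\infty\rho(a-u)\rho(b+u)\,du}{(\rho*\rho)(a+b)}\right).$$
The argument of $\Phi^{-1}$ is the conditional distribution function of $a$ given $a+b$. It is analytic by dominated convergence on the strip. So $(a,b)\mapsto(a+b,q_\rho(a,b))$ is an analytic diffeomorphism of $\mathbb R^2$ carrying $\rho\otimes\rho$ to $(\rho*\rho)\otimes\gamma_1$. Moreover $q_\rho(b,a)=q_\rho(-a,-b)=-q_\rho(a,b)$.

Define $y=R_\rho(s)$ by its four orthonormal coordinates:
$$\bar y=\sum_rs_r,\qquad\frac{y_{00}-y_{11}}{\sqrt2}=q_\rho(s_{00},s_{11}),\qquad\frac{y_{01}-y_{10}}{\sqrt2}=q_\rho(s_{01},s_{10}),$$
$$\tfrac12(y_{00}+y_{11}-y_{01}-y_{10})=q_{\rho*\rho}(s_{00}+s_{11},\,s_{01}+s_{10}).$$
The group $D_4$ is generated by the swaps within a diagonal and the exchange of the two diagonals, so $R_\rho$ is an analytic block map. In Haar coordinates it carries $\rho^{\otimes4}$ to $\rho^{*4}\otimes\gamma_3$.

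Let the first disentangler apply $t$ at each site, let the others be the identity, and put $T^{\rm dec}_\ell=R_{\rho_\ell}$. The factor $e^G$ depends only on the coarse values, so every level fits. The last coarse value has the positive, even, analytic density $e^G\rho_n$. Composing it, within the last decimator, with its quantile map to $\gamma_1$ completes the exact fit. □

*Proof of Proposition 6.* The function $r(s)=\big(\sin^2s+\sin^2(\sqrt2s)\big)/s^2$ is tame, and $\hat r$ is supported in $(-3,3)$. The functions $\rho_\pm(s)=r(s)(1\pm\frac12\cos6s)$ are tame, and
$$\hat\rho_\pm(\omega)=\hat r(\omega)\pm\tfrac14\big(\hat r(\omega-6)+\hat r(\omega+6)\big).$$
The three terms have disjoint supports, so $\rho_+*\rho_+=\rho_-*\rho_-$.

Let $p_\pm$ have data $(\mathrm{id},\rho_\pm,G)$ with $G(z)=-z^2+\text{const}$. Their one-site marginals are $O(|s|^{-4})$, so their second moments are finite. The block map $R_{\rho_-}^{-1}\circ R_{\rho_+}$ preserves sums and carries $\rho_+^{\otimes4}$ to $\rho_-^{\otimes4}$. As a disentangler it therefore carries $p_+$ to $p_-$. With the construction of Proposition 5, this gives two analytic exact fits of $p_+$, one with $h_0\sim p_+$ and one with $h_0\sim p_-$.

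Each hidden marginal is a tame function times a Gaussian convolution, so it is positive, even and analytic. Absorbing its quantile map into the adjacent block maps normalizes both hierarchies and keeps them analytic.

If the two normalized fields $h_0$ had the same distribution, an odd increasing analytic diffeomorphism $g$, applied at every site, would carry $p_+$ to $p_-$. A mixed derivative of the log-densities would give $g'(s_1)g'(s_2)=1$ for all $s_1,s_2$. Then $g=\mathrm{id}$ and $p_+=p_-$, which is false. □
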